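# THE $L_1$-NORM DENSITY ESTIMATOR PROCESS WITHOUT A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centered $L_1$-deviation of a kernel density estimator from its mean has a normal limit whose variance $\sigma^2(K)$ is the same for all densities. The question considered here is what remains of this when the sampled law has no density. For square-integrable, compactly supported kernels on $\mathbf R^d$ and bandwidths with $h_n\to0$ and $nh_n^d\to\infty$, asymptotic normality is proved for every atomless law, with a variance that may oscillate with the bandwidth. This variance is a convex function of the law and lies between the sharp bounds $\sigma^2(K)$ and $(1-2/\pi)\|K\|_1^2$. If $h_n/h_{n+1}$ is bounded, the distribution-free limit holds exactly when the $L_1$ distance between consecutive dyadic histograms of the law tends to zero. Some singular laws satisfy this condition. For laws on the unit cube, the logarithmic mean of the variance tends to the lower bound exactly in information dimension $d$, and to the upper bound exactly in dimension $0$. If the kernel is also bounded and Hölder continuous in $L_1$, the excess variance integrated over scales is comparable to the relative entropy of the law, up to an additive constant.

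## 1. Introduction: Which laws share the distribution-free limit?

Consider independent observations $X,X_1,X_2,\dots$ from a Borel probability measure $P$ on $\mathbf R^d$. By a *kernel* we mean a nonzero real function $K\in L_2(\mathbf R^d)$ that vanishes outside $[-1/2,1/2]^d$. For any function $\theta$ write $\theta_h=h^{-d}\theta(\cdot/h)$. Take positive bandwidths with
$$h_n\to0,\qquad nh_n^d\to\infty,\tag{1.1}$$
and put
$$f_{n,K}=\frac1n\sum_{i=1}^nK_{h_n}(\cdot-X_i),\qquad \xi_n(K)=\sqrt n\,\bigl\{\|f_{n,K}-Ef_{n,K}\|_1-E\|f_{n,K}-Ef_{n,K}\|_1\bigr\}.$$

Suppose first that $P$ has a density $f$. Devroye and Györfi (1985) asked for the limit law of the $L_1$ error, and Csörgő and Horváth (1988) and Horváth (1991) found it under regularity assumptions. Using the method of Beirlant and Mason (1995), Mason proved that $\xi_n(K)$ is asymptotically normal for every $f$ [see Eggermont and LaRiccia (2001)]. Giné, Mason and Zaitsev (2003), henceforth GMZ, then treated $\xi_n$ as a process in $K$. For $d=1$, $\sqrt n\,h_n\to\infty$ and uniformly bounded classes satisfying an entropy condition, they obtained convergence to the centered Gaussian process $\xi$ with covariance
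$$\sigma(K_1,K_2)=\int\Phi\Bigl(\|K_1\|_2\|K_2\|_2,\ \int K_1(z)K_2(z+t)\,dz\Bigr)dt .$$
Here, for $|c|\le g$,
$$\Phi(g,c)=g\,\varphi(c/g),\qquad \Phi(0,0)=0,\qquad \varphi(r)=\frac2\pi\Bigl(r\arcsin r+\sqrt{1-r^2}-1\Bigr).$$
By Nabeya (1951), $\Phi(g,c)=\operatorname{Cov}(|Y_1|,|Y_2|)$ when $(Y_1,Y_2)$ is a centered Gaussian pair with covariance $c$ whose standard deviations have product $g$. We write $\sigma^2(K)=\sigma(K,K)>0$. Rates of approximation and moderate deviations were added by Zaitsev (2014).

The density appears neither in the definition of $\xi_n$ nor in its limit. Is it needed at all, and what distinguishes the number $\sigma^2(K)$? We show that $\sigma^2(K)$ is the smallest possible asymptotic variance, determine the laws that attain it, and relate the excess variance of the other laws to their entropy.

For a finite measure $\mu$ define
$$V(\mu;K_1,K_2)=\iint\Phi\Bigl(\sqrt{(K_1^2*\mu)(x)\,(K_2^2*\mu)(y)},\ \int K_1(x-z)K_2(y-z)\,\mu(dz)\Bigr)dx\,dy.\tag{1.2}$$
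Let $P^h$ be the law of $X/h$, and set
$$\sigma_h^2(K,P)=V(P^h;K,K),\qquad \bar\sigma^2(K)=(1-2/\pi)\|K\|_1^2 .$$
Throughout, $Z$ is a standard normal variable.

**THEOREM 1.1.** *If $P$ has no atoms and (1.1) holds, then for every kernel $K$,*
$$\operatorname{Var}\xi_n(K)-\sigma^2_{h_n}(K,P)\to0\qquad\text{and}\qquad \frac{\xi_n(K)}{\sigma_{h_n}(K,P)}\xrightarrow{d}Z .$$

The next result shows that the normalization stays bounded away from $0$ and $\infty$, so the rate $\sqrt n$ is correct for all atomless laws.

**THEOREM 1.2.** *For every kernel $K$, every $h>0$ and every probability measure $P$,*
$$\sigma^2(K)\le\sigma_h^2(K,P)\le\bar\sigma^2(K).\tag{1.3}$$
*The map $P\mapsto\sigma_h^2(K,P)$ is convex, and $\sigma_h^2(K,P*P')\le\sigma_h^2(K,P)$ for every probability measure $P'$. Each point of $[\sigma^2(K),\bar\sigma^2(K)]$ equals $\lim_{h\to0}\sigma_h^2(K,P)$ for some atomless $P$.*

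For the uniform kernel on the line the interval is $[3/2-4/\pi,\,1-2/\pi]$, approximately $[0.227,0.363]$. Its right endpoint is the asymptotic variance for histograms found by Beirlant, Györfi and Lugosi (1994).

Let $p_k$ be the density obtained by spreading the $P$-mass of each half-open dyadic cube of side $2^{-k}$ uniformly over that cube. The law $P$ is absolutely continuous exactly when $(p_k)$ is a Cauchy sequence in $L_1$. Our main theorem says that the limit of GMZ requires only consecutive terms to be close.

**THEOREM 1.3.** *Let $P$ have no atoms, let (1.1) hold, and assume $\sup_nh_n/h_{n+1}<\infty$. The following are equivalent:*

(a) *$\xi_n(K)\xrightarrow{d}\sigma(K)Z$ for at least one kernel $K$;*

(b) *the finite-dimensional distributions of $\xi_n$, indexed by all kernels, converge to those of $\xi$;*

(c) *$\|p_{k+1}-p_k\|_1\to0$ as $k\to\infty$;*

(d) *$\|\theta_h*P\|_1\to0$ as $h\to0$, for every $\theta\in L_1$ with $\int\theta=0$.*

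The assumption on $h_n/h_{n+1}$ is used only to pass from (a) to (d). Every absolutely continuous law satisfies (d), so (b) holds for all densities under (1.1) alone. The tightness argument of GMZ uses the density only to make the probabilities of short intervals uniformly small, and this is true of every atomless law. Our question is therefore one about finite-dimensional distributions.

**EXAMPLE 1.1.** Let $X\in[0,1)$ have independent binary digits, the $k$th being $1$ with probability $(1+\epsilon_k)/2$, where $|\epsilon_k|\le1/2$. Then $\|p_k-p_{k-1}\|_1=|\epsilon_k|$, so (c) holds if and only if $\epsilon_k\to0$. By Kakutani (1948), $P$ is singular when $\sum\epsilon_k^2=\infty$. Thus the distribution-free limit occurs for some singular laws.

To quantify the excess in (1.3), let $P$ be concentrated on $[0,1)^d$. Denote by $H_k=H(\lfloor2^kX\rfloor)$ the Shannon entropy of the dyadic cube of side $2^{-k}$ containing $X$, and put
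$$D_k=\int p_k\log p_k=kd\log2-H_k .$$

**THEOREM 1.4.** *For each kernel $K$ there is a constant $C$ such that, for all laws $P$ on $[0,1)^d$ and all $k\ge1$,*
$$\int_{2^{-k}}^1\bigl(\sigma_h^2(K,P)-\sigma^2(K)\bigr)\frac{dh}h\ \ge\ C^{-1}D_k-C.\tag{1.4}$$
*Suppose in addition that, for some $A<\infty$ and $0<\delta\le1$,*
$$\|K\|_\infty\le A,\qquad \|K(\cdot+y)-K\|_1\le A|y|^\delta\quad\text{for all }y.\tag{1.5}$$
*Then $C$ can be chosen so that the integral is also at most $C(D_k+1)$.*

Bounded kernels of bounded variation satisfy (1.5). By martingale convergence, $\sup_kD_k<\infty$ exactly when $P$ has a density $f$ with $\int f\log^+f<\infty$. Hence, under (1.5), the excess variance is integrable against $dh/h$ on $(0,1)$ precisely for the laws with a density in $L\log L$.

The information dimension of Rényi (1959) is $\dim P=\lim_kH_k/(k\log2)$, when this limit exists. Consider the logarithmic mean
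$$\Sigma_k=\frac1{k\log2}\int_{2^{-k}}^1\sigma_h^2(K,P)\frac{dh}h .$$
If (1.5) holds and $\dim P$ exists, Theorem 1.4 places all limit points of $\Sigma_k-\sigma^2(K)$ between two constant multiples of $d-\dim P$. The extreme cases can be identified for every kernel.

**THEOREM 1.5.** *Let $K$ be a kernel and $P$ a law on $[0,1)^d$. Then $\Sigma_k\to\sigma^2(K)$ if and only if $\dim P=d$, and $\Sigma_k\to\bar\sigma^2(K)$ if and only if $\dim P=0$.*

The closest work on singular laws known to us is that of Kankanala and Zinde-Walsh (2022). They prove asymptotic normality of quadratic kernel statistics under conditions on small ball probabilities, including one of doubling type. There a singular component changes the order of the normalization, whereas for the $L_1$-norm it can only change the constant.

Square functions that measure how far a measure is from being locally uniform are familiar in harmonic analysis; see Fefferman, Kenig and Pipher (1991), Buckley (1993) and Orponen (2017). Our Lemmas 5.1 and 5.2 are estimates of that classical kind. The new point is that the excess variance is itself such a square function, and that it is nondegenerate for every kernel. The proof of Theorem 1.5 also uses the idea of reading dimension from the entropy of dyadic components, as in Hochman (2014).

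Section 2 contains an exact formula for the excess variance and the proof of Theorem 1.2. Theorem 1.1 is proved in Section 3 by Poissonization and a Gaussian coupling. Sections 4, 5 and 6 contain the proofs of Theorems 1.3, 1.4 and 1.5. Distances between sets and diameters refer to the maximum norm $|\cdot|_\infty$. The constant $C$ may change from line to line.

## 2. Convexity of the variance and proof of Theorem 1.2

All the variances above are homogeneous of degree two in $K$. Outside Section 3 we therefore assume $\|K\|_2=1$. Write $V(\mu)=V(\mu;K,K)$, $T=[-1,1]^d$ and $\rho(t)=\int K(z)K(z+t)\,dz$. For a probability measure $\mu$ put $v=K^2*\mu$ and
$$c(x,t)=\int K(x-z)K(x+t-z)\,\mu(dz),\qquad g(x,t)=\sqrt{v(x)v(x+t)},$$
$$r(x,t)=c(x,t)/g(x,t),\qquad \Delta(x,t)=\sqrt{v(x+t)}-\sqrt{v(x)},$$
with $r=0$ where $g=0$. Both $c$ and $\rho$ vanish for $t\notin T$. Moreover,
$$\int v(x)\,dx=1,\qquad\int c(x,t)\,dx=\rho(t).\tag{2.1}$$

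For $r,s\in[-1,1]$ define
$$\psi(s)=s\varphi'(s)-\varphi(s)=\frac2\pi\bigl(1-\sqrt{1-s^2}\bigr),\qquad B(r,s)=\varphi(r)-\varphi(s)-\varphi'(s)(r-s).$$
Since $\varphi'=(2/\pi)\arcsin$ and $\varphi''\ge2/\pi$, we have
$$|\varphi'|\le1,\qquad s^2/\pi\le\psi(s)\le s^2,\qquad (r-s)^2/\pi\le B(r,s)\le4.\tag{2.2}$$
Directly from the definitions,
$$\Phi(g,c)=\varphi'(s)\,c-\psi(s)\,g+g\,B(c/g,s).\tag{2.3}$$

**LEMMA 2.1.** *For every probability measure $\mu$,*
$$\mathcal E(\mu):=V(\mu)-\sigma^2(K)=\int_T\int\Bigl[g\,B(r,\rho(t))+\tfrac12\psi(\rho(t))\,\Delta^2\Bigr]dx\,dt.\tag{2.4}$$

**PROOF.** Take $s=\rho=\rho(t)$ in (2.3) and use $2g=v(x)+v(x+t)-\Delta^2$. The bracket in (2.4) becomes
$$\Phi(g,c)-\varphi'(\rho)\,c+\tfrac12\psi(\rho)\bigl(v(x)+v(x+t)\bigr).$$
By (2.1), the last two terms have $x$-integral $-\rho\varphi'(\rho)+\psi(\rho)=-\varphi(\rho)$. Now integrate over $t$. $\square$

Call a sequence $(\mu_m)$ of probability measures *flat* if $\|\theta*\mu_m\|_1\to0$ for every $\theta\in L_1$ with $\int\theta=0$. As $\|\theta*P^h\|_1=\|\theta_h*P\|_1$, condition (d) says that $(P^{h})$ is flat along every sequence $h\to0$.

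**LEMMA 2.2.**

(i) *$V$ is translation invariant and positively homogeneous of degree one. It is additive over finitely many measures whose supports are at mutual distance greater than $1$.*

(ii) *If $\nu$ is a random probability measure, then $V(E\nu)\le EV(\nu)$.*

(iii) *For probability measures, $V(\mu)\le\bar\sigma^2(K)=V(\delta_0)$. Equality forces $r\in\{-1,0,1\}$ almost everywhere.*

(iv) *$V$ is continuous under weak convergence of probability measures. If $\mu,\mu'$ have mass at most $1$ and $\|K\|_2=\|K'\|_2=1$, then*
$$|V(\mu;K,K)-V(\mu';K',K')|\le C_d\bigl(\|\mu-\mu'\|_{TV}^{1/2}+\|K-K'\|_2^{1/2}\bigr).$$

(v) *If $(\mu_m)$ is flat, then $V(\mu_m;K_1,K_2)\to\sigma(K_1,K_2)$ for all kernels $K_1,K_2$.*

**PROOF.** Invariance and homogeneity are immediate. For additivity, observe that at most one of the separated measures contributes to $v$ at a given point, and that $\Phi(g,0)=0$.

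By (2.3), $\Phi(g,c)=\sup_s\{\varphi'(s)c-\psi(s)g\}$. Since $\psi\ge0$, it follows that
$$\Phi(\sqrt{ab},c)=\sup_{|s|\le1,\ \lambda>0}\Bigl\{\varphi'(s)\,c-\tfrac12\psi(s)\bigl(\lambda a+b/\lambda\bigr)\Bigr\}.$$
This is a supremum of linear forms in $(a,b,c)$, and $(v(x),v(x+t),c(x,t))$ is linear in $\mu$. Hence (ii) holds.

The function $\varphi$ is even and strictly convex, with $\varphi(0)=0$ and $\varphi(1)=1-2/\pi$. So $\Phi(g,c)\le(1-2/\pi)|c|$, strictly if $0<|c|<g$. Since $\iint|c|\le\|K\|_1^2$, and both bounds are equalities for $\delta_0$, we get (iii).

The first supremum formula and (2.2) give $|\Phi(g,c)-\Phi(g',c')|\le|g-g'|+|c-c'|$. Let $a,b,a',b'$ be nonnegative functions with integrals at most $1$, and let $c^2\le ab$ and $c'^2\le a'b'$. By the Cauchy–Schwarz inequality and $(\sqrt a-\sqrt{a'})^2\le|a-a'|$,
$$\int\bigl|\Phi(\sqrt{ab},c)-\Phi(\sqrt{a'b'},c')\bigr|\,dx\le\|a-a'\|_1^{1/2}+\|b-b'\|_1^{1/2}+\|c-c'\|_1.\tag{2.5}$$
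Applying this for each $t\in T$ gives the inequality in (iv). It also gives weak continuity, by bounded convergence in $t$, because weak convergence $\mu_m\to\mu$ implies $F*\mu_m\to F*\mu$ in $L_1$ for every $F\in L_1$.

For (v), normalize both kernels, fix $t$, and let $s=\int K_1K_2(\cdot+t)$. Use (2.5) with
$$a=K_1^2*\mu_m,\quad b=K_2^2(\cdot+t)*\mu_m,\quad c=\bigl(K_1K_2(\cdot+t)\bigr)*\mu_m,\quad (a',b',c')=(a,a,sa).$$
The right side tends to zero by flatness, and $\int\Phi(a,sa)\,dx=\varphi(s)$. Bounded convergence on $T$ completes the proof. $\square$

**PROOF OF THEOREM 1.2.** The bounds (1.3) follow from Lemmas 2.1 and 2.2(iii). Convexity and the convolution inequality follow from Lemma 2.2(i) and (ii), since a convolution is a mixture of translates. By Lemma 2.2(v), absolutely continuous laws give the limit $\sigma^2(K)$.

We next construct an atomless law with limit $\bar\sigma^2(K)$. Let $\epsilon_m=4^{-m^2}$, so that $\sum_{l>m}\epsilon_l\le\epsilon_m/2$. From independent fair bits $b_0,b_1,\dots$ define $m_0=1$ and $m_{i+1}=2m_i+b_i$. Let $P$ be the law of $(\sum_ib_i\epsilon_{m_i},0,\dots,0)$. Distinct bit sequences give distinct points, so $P$ has no atoms.

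For $m\ge2$ the path $(m_i)$ visits $\{m,\dots,2m-1\}$ exactly once. Split $P$ into $m$ pieces according to the value $l$ visited. The $l$th piece has mass at most $2/m$ and diameter at most $2\epsilon_l$, and different pieces are at least $\epsilon_{m-1}/2$ apart. Let $\epsilon_{m+1}<h\le\epsilon_m$ and $m\to\infty$. After division by $h$, the separations tend to infinity, and the diameters of the pieces with $l\ge m+2$ tend to zero uniformly. Lemma 2.2(i), (iii) and (iv) give $\sigma_h^2(K,P)\to\bar\sigma^2(K)$.

By additivity, mixtures of this law with the uniform law on a distant cube give all intermediate limits. $\square$

## 3. Poissonization and proof of Theorem 1.1

Let $d_W$ denote the $L_2$-Wasserstein distance between the laws of two random elements. In finite dimension, convergence in $d_W$ amounts to weak convergence together with convergence of second moments.

**PROPOSITION 3.1.** *Assume that $P$ has no atoms and that (1.1) holds. For kernels $K_1,\dots,K_m$ and real $a_1,\dots,a_m$, put*
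$$S_n=\sum_la_l\,\xi_n(K_l),\qquad s_n^2=\sum_{l,l'}a_la_{l'}V(P^{h_n};K_l,K_{l'}).$$
*Then $d_W(S_n,s_nZ)\to0$.*

In view of (1.3), Theorem 1.1 is the case $m=1$. The proof needs a coupling that is uniform in the local shape of $P$.

**LEMMA 3.1.** *Let $\mathbf k$ be a continuous map from $[0,1]^d$ to a separable Hilbert space. For a probability measure $\nu$ on $[0,1]^d$, let $\Pi$ be a Poisson process with intensity $\lambda\nu$, and let $W$ be Gaussian white noise with control measure $\nu$. Then*
$$\tau(\lambda)=\sup_\nu\,d_W^2\Bigl(\lambda^{-1/2}\int\mathbf k\,d(\Pi-\lambda\nu),\ \int\mathbf k\,dW\Bigr)$$
*is bounded and tends to $0$ as $\lambda\to\infty$.*

**PROOF.** Both random elements have second moment $\int\|\mathbf k\|^2d\nu$, so $\tau$ is bounded. The range of $\mathbf k$ is compact, so $\mathbf k$ is uniformly approximated by its finite-dimensional projections. The same moment identity, applied to the remainder, reduces the problem to finite dimension.

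Given $\lambda_j\to\infty$ and measures $\nu_j$, pass to a subsequence with $\nu_j\to\nu$ weakly. The characteristic function of the Poisson integral at $y$ is
$$\exp\Bigl\{\lambda_j\int\bigl(e^{i\langle y,\mathbf k\rangle/\sqrt{\lambda_j}}-1-i\langle y,\mathbf k\rangle/\sqrt{\lambda_j}\bigr)d\nu_j\Bigr\}\to\exp\Bigl\{-\frac12\int\langle y,\mathbf k\rangle^2d\nu\Bigr\}.$$
The Gaussian integrals have the same limit, and second moments converge in both cases. $\square$

**FACT 3.1** [Chen and Shao (2004), Theorem 2.6]. *Let $\zeta_i$ be centered variables indexed by a finite subset of $\mathbf Z^d$, with $\operatorname{Var}\sum\zeta_i=1$. Suppose that any two subfamilies whose index sets are at distance greater than $2$ are independent. Then the Kolmogorov distance between $\sum\zeta_i$ and $Z$ is at most $C_d\sum E|\zeta_i|^3$.*

**PROOF OF PROPOSITION 3.1.** We keep the three stages used by GMZ: truncation, Poissonization and de-Poissonization. Write $\mu=P^{h_n}$ and $N_n=\sum_{i\le n}\delta_{X_i/h_n}$. For a Borel set $A$ and a finite point measure $N$ put
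$$\Lambda_A(N)=n^{-1/2}\sum_la_l\int_A|K_l*(N-n\mu)|\,dx .$$
A change of variables gives $S_n=\Lambda_{\mathbf R^d}(N_n)-E\Lambda_{\mathbf R^d}(N_n)$.

*Truncation.* Choose a bounded set $A_0$ with $P(\partial A_0)=0$ for which $\varepsilon=P(A_0^c)$ is positive and as small as we please. Since $P$ has no atoms, one can take a large ball with a small ball around a point of the support removed. Let $A=A_0/h_n$ and $\kappa=\sum|a_l|\|K_l\|_1$.

The function $b(y)=\sum_l|a_l|\int_{A^c}|K_l(x-y)|\,dx$ is bounded by $\kappa$. It vanishes outside the $1/2$-neighborhood of $A^c$, whose $\mu$-measure tends to $\varepsilon$. Moving one point from $y$ to $y'$ changes $\Lambda_{A^c}$ by at most $(b(y)+b(y'))/\sqrt n$. As in Devroye (1991), the Efron–Stein inequality gives
$$\limsup_n\operatorname{Var}\Lambda_{A^c}(N_n)\le2\kappa^2\varepsilon .$$

Define $s_{n,A}^2$ like $s_n^2$, with the integrals (1.2) restricted to $A\times A$. For any bounded $A$ this is the variance of $\sum_l a_l\int_A|K_l*W|$, where $W$ is white noise with control measure $\mu$. Letting $A$ increase to $\mathbf R^d$ shows that $s_n^2\ge0$. From $0\le\Phi(g,c)\le|c|$ we get
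$$\limsup_n|s_n^2-s_{n,A}^2|\le\limsup_n\,2\kappa\int b\,d\mu\le2\kappa^2\varepsilon .$$
As $\varepsilon$ is arbitrarily small, it suffices to prove that
$$d_W\bigl(\Lambda_A(N_n)-E\Lambda_A(N_n),\,sZ\bigr)\to0\tag{3.1}$$
along any subsequence on which the bounded sequence $s_{n,A}$ has a limit $s$.

*Poissonization.* Let $I_j=j+[0,1)^d$ and $w_j=\mu(I_j)$ for $j\in\mathbf Z^d$. Let $\mathcal J$ consist of the $j$ within distance $1$ of an index $i$ with $I_i\cap A\neq\varnothing$, and let $A^+=\bigcup_{j\in\mathcal J}I_j$. Then $\Lambda_A(N)$ depends only on $N|_{A^+}$, and $\mu(A^+)\to1-\varepsilon$. Since $P$ has no atoms, $\max_jw_j\to0$.

Let $\Pi$ be a Poisson process with intensity $n\mu$, and take $\mathbf k(z)=(K_1(\cdot-z),\dots,K_m(\cdot-z),1)\in L_2^m\oplus\mathbf R$. By Lemma 3.1 and translation, we can couple
$$n^{-1/2}\int_{I_j}\mathbf k\,d(\Pi-n\mu)\qquad\text{with}\qquad\int_{I_j}\mathbf k\,dW,$$
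independently for different $j\in\mathcal J$, with mean square error at most $w_j\tau(nw_j)$. Cubes with $w_j=0$ are ignored. We have $|\mathcal J|=O(h_n^{-d})=o(n)$, so for each fixed $\lambda$ the cubes with $nw_j\le\lambda$ have total mass $o(1)$. Therefore
$$\sum_{j\in\mathcal J}w_j\tau(nw_j)\to0.\tag{3.2}$$

The following variables are functions of the coupled elements:
$$L=\Lambda_A(\Pi),\quad U=\frac{\Pi(A^+)-n\mu(A^+)}{\sqrt n},\quad L'=\sum_la_l\int_A|K_l*W|\,dx,\quad U'=W(A^+).$$
Split $L-L'$ into its contributions from the sets $A\cap I_i$. The $i$th contribution depends only on the coupled pairs with $|j-i|_\infty\le1$. It is bounded by a constant times the sum of the norms of their differences. Contributions whose indices are more than $2$ apart are independent, so (3.2) gives $\operatorname{Var}(L-L')\to0$. It also gives $E(U-U')^2\to0$.

In the same way, $y_1(L'-EL')+y_2U'$ is a sum of centered variables $\zeta_i$ with the dependence structure of Fact 3.1. By equivalence of Gaussian moments,
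$$\sum_iE|\zeta_i|^3\le C\sum_jw_j^{3/2}\to0 .$$
Also $\operatorname{Var}L'=s_{n,A}^2$, $\operatorname{Var}U'=\mu(A^+)$, and $\operatorname{Cov}(L',U')=0$ by the symmetry $W\mapsto-W$. Fact 3.1 and the Cramér–Wold device, with Chebyshev's inequality when the limiting variance is zero, yield
$$(L-EL,\,U)\xrightarrow{d}\bigl(sZ,\sqrt{1-\varepsilon}\,Z'\bigr),\tag{3.3}$$
where $Z'$ is an independent copy of $Z$. Since $\operatorname{Var}L\to s^2$, the variables $(L-EL)^2$ are uniformly integrable.

*De-Poissonization.* This step is a likelihood ratio form of the conditioning argument of Beirlant and Mason (1995). Let $\operatorname{po}_\lambda$ be the Poisson probability function with mean $\lambda$. The law of $N_n$ is that of $\Pi$ given $\Pi(\mathbf R^d)=n$. Hence the law of $N_n|_{A^+}$ has, with respect to that of $\Pi|_{A^+}$, the density
$$\ell_n=\frac{\operatorname{po}_{n(1-\mu(A^+))}\bigl(n-\Pi(A^+)\bigr)}{\operatorname{po}_n(n)}=\varepsilon^{-1/2}e^{-U^2/(2\varepsilon)}+o(1).$$
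The error is uniform by the local limit theorem. Note that $E\,\varepsilon^{-1/2}\exp\{-(1-\varepsilon)Z'^2/(2\varepsilon)\}=1$. For continuous $F$ with $|F(x)|\le C(1+x^2)$, (3.3) and uniform integrability now give
$$EF\bigl(\Lambda_A(N_n)-EL\bigr)=E\bigl[\ell_nF(L-EL)\bigr]\to EF(sZ).$$
The choice $F(x)=x$ shows that $E\Lambda_A(N_n)-EL\to0$, and (3.1) follows. $\square$

## 4. Rigidity of the lower bound and proof of Theorem 1.3

Let $\chi(x)=c_d(1+|x|^2)^{-(d+1)/2}$ be the Poisson kernel. With the convention $\hat\theta(\omega)=\int\theta(x)e^{-i\omega\cdot x}dx$, we have $\hat\chi(\omega)=e^{-|\omega|}$. We shall use
$$\chi_s*\chi_t=\chi_{s+t},\qquad \chi_R\le R\chi\ \ (R\ge1),\qquad \chi(x+y)\le C\chi(x)\ \ (|y|_\infty\le2).\tag{4.1}$$
For a probability measure $\mu$ and $\theta\in L_1$ put
$$u=\chi*\mu,\qquad Q(\theta,\mu)=\int\frac{(\theta*\mu)^2}{u}\,dx .$$
By the Cauchy–Schwarz inequality, $\|\theta*\mu\|_1^2\le Q(\theta,\mu)$. The same inequality gives $(\eta*F)^2\le(|\eta|*w)\,(|\eta|*(F^2/w))$ whenever $w\ge0$ and $F=0$ on $\{w=0\}$. Consequently, for a constant $b$,
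$$|\eta|*w\le bu\quad\text{implies}\quad\int\frac{(\eta*F)^2}u\le b\,\|\eta\|_1\int\frac{F^2}w.\tag{4.2}$$
Let $\mathcal S_0$ be the space of real functions $\theta$ with $\hat\theta\in C_c^\infty(\mathbf R^d\setminus\{0\})$.

**LEMMA 4.1.** *For every kernel $K$ and every $\theta\in\mathcal S_0$ there is a constant $C$ such that $Q(\theta,\mu)\le C\mathcal E(\mu)$ for all probability measures $\mu$.*

**PROOF.** For $t\in T$ define the mean-zero functions
$$\alpha^t=K\,K(\cdot+t)-\rho(t)K^2,\qquad\beta^t=\rho(t)\bigl(K^2(\cdot+t)-K^2\bigr).$$
In the notation of Section 2,
$$(\alpha^t*\mu)(x)=g\,(r-\rho)+\rho\sqrt{v(x)}\,\Delta,\qquad(\beta^t*\mu)(x)=\rho\bigl(\sqrt{v(x)}+\sqrt{v(x+t)}\bigr)\Delta.\tag{4.3}$$
Put $w^t=v+v(\cdot+t)$, so that $2g\le w^t$. Then (2.2) and (2.4) give
$$\int_T\int\frac{(\alpha^t*\mu)^2+(\beta^t*\mu)^2}{w^t}\,dx\,dt\le\int_T\int\bigl[g(r-\rho)^2+4\rho^2\Delta^2\bigr]dx\,dt\le8\pi\,\mathcal E(\mu).\tag{4.4}$$

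The functions $\alpha^t,\beta^t$ are supported in a fixed compact set, are continuous in $t$ as elements of $L_1$, and have norms at most $2$. Hence
$$m(\omega)=\int_T\bigl(|\hat\alpha^t(\omega)|^2+|\hat\beta^t(\omega)|^2\bigr)dt$$
is smooth. We claim that $m(\omega)>0$ for $\omega\ne0$. Otherwise both transforms vanish at $\omega$ for every $t\in T$. Since
$$\hat\beta^t(\omega)=\rho(t)(e^{i\omega\cdot t}-1)\widehat{K^2}(\omega)$$
and $\rho$ is positive near $0$, we get $\widehat{K^2}(\omega)=0$. Then $\hat\alpha^t(\omega)=0$ says that
$$\int K(z)K(z+t)e^{-i\omega\cdot z}dz=0 .$$
This also holds trivially for $t\notin T$. Taking the Fourier transform in $t$ gives $\hat K(\zeta)\hat K(\omega-\zeta)=0$ for all $\zeta$. This is impossible, because both factors are real analytic and neither vanishes identically.

We now divide by $m$, as in the proof of Wiener's Tauberian theorem. Define
$$\hat\eta_1^t=\hat\theta\,\overline{\hat\alpha^t}/m,\qquad\hat\eta_2^t=\hat\theta\,\overline{\hat\beta^t}/m .$$
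These functions have a common compact support, and their derivatives of each order are bounded uniformly in $t$. Thus $|\eta_1^t|+|\eta_2^t|\le C\chi$, and
$$\theta=\int_T\bigl(\eta_1^t*\alpha^t+\eta_2^t*\beta^t\bigr)dt .$$
By (4.1), $\chi*w^t\le Cu$. Convolve the last identity with $\mu$, use the Cauchy–Schwarz inequality in $t$, and apply (4.2) with $w=w^t$. This bounds $Q(\theta,\mu)$ by a constant times the left side of (4.4). $\square$

**COROLLARY 4.1.** *For any kernel, $\mathcal E(\mu_m)\to0$ if and only if $(\mu_m)$ is flat.*

**PROOF.** Sufficiency is Lemma 2.2(v). If $\mathcal E(\mu_m)\to0$, Lemma 4.1 gives $\|\theta*\mu_m\|_1\to0$ for $\theta\in\mathcal S_0$. It remains to note that $\mathcal S_0$ is dense among the mean-zero functions in $L_1$. Indeed, take a real function $\zeta$ with $\hat\zeta\in C_c^\infty$ equal to $1$ near $0$. For mean-zero $\theta\in C_c^\infty$, the functions $\theta*(\zeta_{1/R}-\zeta_R)$ lie in $\mathcal S_0$ and tend to $\theta$ in $L_1$ as $R\to\infty$. $\square$

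**PROOF OF THEOREM 1.3.** Proposition 3.1, Lemma 2.2(v) and the Cramér–Wold device show that (d) implies (b). Clearly (b) implies (a).

*(a) implies (d).* By Theorem 1.1, (a) forces $\sigma_{h_n}^2(K,P)\to\sigma^2(K)$. So $(P^{h_n})$ is flat by Corollary 4.1. Let $R=\sup_nh_n/h_{n+1}$. For small $h$, the first $n$ with $h_n\le h$ satisfies $h=sh_n$ with $1\le s\le R$, and this $n$ tends to infinity as $h\to0$. For mean-zero $\theta$, the set $\{\theta_s:1\le s\le R\}$ is compact in $L_1$. Hence $\|\theta_s*P^{h_n}\|_1\to0$ uniformly in $s$, which is (d).

*(c) implies (d).* It suffices to treat mean-zero $\theta\in C_c^\infty$. Fix an integer $M\ge1$ and let $2^{-k-1}<h\le2^{-k}$. The law with density $p_{k+M}$ is obtained from $P$ by moving mass a distance at most $2^{-k-M}$, so
$$\|\theta_h*(P-p_{k+M})\|_1\le C2^{-M}.$$
For a cube $I$, the function $\theta_h*1_I$ is bounded by $\|\theta\|_1$ and supported within distance $Ch$ of $\partial I$. It follows that $\|\theta_h*p_{k-M}\|_1\le C2^{-M}$. By (c), $\|p_{k+M}-p_{k-M}\|_1\to0$. Hence $\limsup_{h\to0}\|\theta_h*P\|_1\le C2^{-M}$ for every $M$.

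*(d) implies (c).* Let $h=2^{-k}$, and fix $0<\varepsilon<1$ and an integer $M\ge1$. With $Y$ uniform on $[-1/2,1/2]^d$ and independent of $X$, let $f$ and $\tilde f$ be the densities of $X+\varepsilon hY$ and $X+MhY$. By (d), $\|f-\tilde f\|_1\to0$ as $k\to\infty$.

Let $G$ be the $\varepsilon h$-neighborhood of the boundaries of the dyadic cubes of side $h/2$. Since $G$ has period $h$ in each coordinate, $\int_G\tilde f\le4d\varepsilon$. If $X$ and $X+\varepsilon hY$ lie in different cubes, the latter point belongs to $G$. Denote by $E_j$ the operator of averaging over dyadic cubes of side $2^{-j}$, which is a contraction in total variation. For $j=k,k+1$ we obtain
$$\|p_j-E_jf\|_1\le2\int_Gf\le8d\varepsilon+o(1),$$
$$\|E_j\tilde f-\tilde f\|_1\le2^d\sup_{|y|_\infty\le h}\|\tilde f(\cdot+y)-\tilde f\|_1\le C/M .$$
Thus both $p_k$ and $p_{k+1}$ are within $8d\varepsilon+C/M+o(1)$ of $\tilde f$. Let $k\to\infty$, and then $\varepsilon\to0$ and $M\to\infty$. $\square$

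**EXAMPLE 4.1.** Let $P$ be the middle-thirds Cantor law. For $h<1$, the measure $P^{h/3}$ is the average of two translates of $P^h$ at distance $1/h$. Hence $\sigma^2_{h/3}(K,P)=\sigma_h^2(K,P)$. If the $h_n$ are powers of $1/3$ and satisfy (1.1), then $\xi_n(K)$ has a centered normal limit with variance $\sigma_{1/3}^2(K,P)$. A constant sequence of probability measures is never flat, so Corollary 4.1 shows that this variance exceeds $\sigma^2(K)$ for every kernel.

## 5. Entropy and proof of Theorem 1.4

No constant in this section depends on $P$, $h$ or $k$. Fix an even $\gamma\in\mathcal S_0$ with $\sum_{j\in\mathbf Z}\hat\gamma(2^j\omega)^2=1$ for $\omega\neq0$. For $0<\delta\le1$ put
$$q(h)=Q(\gamma,P^h),\qquad q_\delta(h)=\sum_{j\in\mathbf Z}2^{-\delta|j|/8}q(2^jh).$$
Since $|\gamma|\le C\chi$, the function $q$ is bounded. Replacing $q(h)$ by $q(2^jh)$ therefore changes its integral against $dh/h$ over an interval by at most $C|j|$. Hence
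$$\int_{2^{-k}}^1q_\delta(h)\frac{dh}h\le C\int_{2^{-k}}^1q(h)\frac{dh}h+C.\tag{5.1}$$

**LEMMA 5.1.** *Suppose that $\int\theta=0$, $|\theta|\le A\chi$ and $\|\theta(\cdot+y)-\theta\|_1\le A|y|^\delta$ for all $y$. Then*
$$Q(\theta,P^h)\le C\|\theta\|_1^{1/2}q_\delta(h),$$
*where $C$ depends only on $A$, $\delta$ and $d$.*

**PROOF.** Let $\mu=P^h$, $R=2^j$ and $\eta=\theta*\gamma_R$. If $R\le1$, then $\int\gamma=0$ and (4.1) give
$$\|\eta\|_1\le CR^\delta,\qquad|\eta|*\chi_R\le C\chi_{1+2R}\le C\chi .$$

If $R\ge1$, write $\eta(x)=\int\theta(z)\{\gamma_R(x-z)-\gamma_R(x)\}dz$. For $|z|\le R$ the difference is at most $C|z|R^{-1}\chi_R(x)$ in absolute value, and $\int_{|z|\le R}|z|\chi(z)\,dz\le C\log2R$. For $|z|>R$ we have $|\theta(z)|\le CR^{-1}\chi_R(z)$, so this region contributes at most $CR^{-1}(\chi_{2R}+\chi_R)(x)$. Hence $|\eta|\le CR^{-1}(\log2R)\chi_R$, and
$$\|\eta\|_1\le CR^{-1}\log2R,\qquad|\eta|*\chi_R\le C(\log2R)\chi .$$

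In both cases also $\|\eta\|_1\le C\|\theta\|_1$. Apply (4.2) with $F=\gamma_R*\mu$ and $w=\chi_R*\mu$, for which $\int F^2/w=q(Rh)$. Using the geometric mean of the two bounds on $\|\eta\|_1$, we find
$$Q(\theta*\gamma_R*\gamma_R,\mu)\le C\|\theta\|_1^{1/2}\,2^{-\delta|j|/4}q(2^jh).$$
The series $\sum_j\theta*\gamma_{2^j}*\gamma_{2^j}$ converges absolutely in $L_1$, and Fourier transforms show that its sum is $\theta$. Minkowski's inequality for $Q^{1/2}$, followed by the Cauchy–Schwarz inequality in $j$, completes the proof. $\square$

**LEMMA 5.2.** *For every law $P$ on $[0,1)^d$ and every $k\ge1$,*
$$C^{-1}D_k-C\le\int_{2^{-k}}^1q(h)\frac{dh}h\le C(D_k+1).$$

**PROOF.** Let $U(x,h)=(\chi_h*P)(x)$, which is harmonic in $(x,h)$, and put
$$F(h)=\int U\log U\,dx,\qquad J(h)=h^2\int\frac{|\nabla_{x,h}U|^2}{U}\,dx .$$
We have $J(h)=\sum_{i=0}^dQ(\theta^i,P^h)$, where $\theta^0=\partial_s\chi_s|_{s=1}$ and $\theta^i=\partial_i\chi$ for $i\ge1$. These functions satisfy the hypotheses of Lemma 5.1 with $\delta=1$, so $J\le Cq_1$. Since $\hat\theta^0(\omega)=-|\omega|e^{-|\omega|}$, we can write $\gamma=\eta*\theta^0$ with $\eta\in\mathcal S_0$. Then (4.2) with $w=u$ gives $q\le CJ$. In view of (5.1), it is enough to prove
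$$\int_{2^{-k}}^1J(h)\frac{dh}h=D_k+O(1).\tag{5.2}$$

The Laplacian of $U\log U$ in $(x,h)$ is $|\nabla_{x,h}U|^2/U$. Locally uniformly in $h$, the function $U$ is comparable to $\chi(x)$, and its first two derivatives are $O(U)$. We may therefore integrate over $x$ and obtain $F''(h)=J(h)/h^2$. Thus $F$ is convex, and
$$\int_{2^{-k}}^1J(h)\frac{dh}h=\Bigl[hF'(h)-F(h)\Bigr]_{h=2^{-k}}^{h=1}.\tag{5.3}$$

We claim that $F(2^{-k})=D_k+O(1)$ for all integers $k$. Let $Y=2^kX+\zeta$, where $\zeta$ is independent of $X$ with density $\chi$, and let $u$ be the density of $Y$. By (4.1), $u(x)$ is comparable to $\Pr\{\lfloor Y\rfloor=\lfloor x\rfloor\}$. Hence
$$F(2^{-k})=kd\log2+\int u\log u=kd\log2-H(\lfloor Y\rfloor)+O(1).$$
The variable $\lfloor Y\rfloor-\lfloor2^kX\rfloor$ takes each value $j\in\mathbf Z^d$ with probability at most $C\chi(j)$, so its entropy is bounded. This entropy dominates $|H(\lfloor Y\rfloor)-H_k|$, and the claim follows.

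Since $|D_{k+1}-D_k|\le d\log2$, the claim and the convexity of $F$ give $|hF'(h)|\le C$ at $h=2^{-k}$. As $D_0=0$, (5.3) yields (5.2). $\square$

**PROOF OF THEOREM 1.4.** Lemma 4.1 gives $q(h)\le C\mathcal E(P^h)$, so (1.4) follows from Lemma 5.2. By (5.1) and Lemma 5.2, the upper bound will follow once we show that, under (1.5),
$$\mathcal E(P^h)\le Cq_\delta(h).\tag{5.4}$$

Let $\mu=P^h$. The functions $K^2-\chi$, $\alpha^t$ and $\beta^t$ satisfy the hypotheses of Lemma 5.1 uniformly in $t\in T$. Moreover, $\|\alpha^t\|_1+\|\beta^t\|_1\le C|t|^\delta$. Since $K$ is bounded, $v\le Cu$. By (4.1), $u(x+t)$ is comparable to $u(x)$ for $t\in T$.

Let $S=\{v<u/2\}$. The integrand in (2.4) is at most $C\min\{u(x),u(x+t)\}$. Therefore the pairs with $x\in S$ or $x+t\in S$ contribute at most
$$C\int_Su\le C\int\frac{(v-u)^2}{u}=C\,Q(K^2-\chi,\mu)\le Cq_\delta(h).$$

For the remaining pairs, $v(x)$, $v(x+t)$ and $g$ are all comparable to $u(x)$. So (4.3) gives
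$$g(r-\rho)^2+\rho^2\Delta^2\le C\,\frac{(\alpha^t*\mu)^2+(\beta^t*\mu)^2}{u}.\tag{5.5}$$
We also need an upper bound for $B$. For $|s|<1$,
$$B(r,s)\le|r-s|\,|\varphi'(r)-\varphi'(s)|\le\frac{C(r-s)^2}{\sqrt{1-|s|}} .$$
The last step follows from the mean value theorem if $|r-s|\le(1-|s|)/2$, and from the $1/2$-Hölder continuity of $\arcsin$ otherwise.

The function $\rho$ is the characteristic function of the probability density $(2\pi)^{-d}|\hat K|^2$. Thus $|\rho(t)|<1$ for $t\ne0$, and $1-\rho(t)\ge C^{-1}|t|^2$ near $0$. It follows that $1-|\rho(t)|\ge C^{-1}|t|^2$ on $T$. By (2.2), (5.5) and Lemma 5.1, the remaining pairs contribute at most
$$C\int_T\frac{Q(\alpha^t,\mu)+Q(\beta^t,\mu)}{|t|}\,dt\le Cq_\delta(h)\int_T|t|^{\delta/2-1}dt\le Cq_\delta(h).$$
This proves (5.4). $\square$

## 6. Proof of Theorem 1.5

*The lower endpoint.* If $\Sigma_k\to\sigma^2(K)$, then (1.4) gives $D_k=o(k)$, that is, $\dim P=d$. For smooth kernels the converse follows from the upper bound in Theorem 1.4. A general kernel is an $L_2$ limit of smooth ones. By Lemma 2.2(iv), the corresponding functionals $V$ converge uniformly over all probability measures. By Lemma 2.2(v), the constants $\sigma^2$ then converge too. So the converse holds for every kernel.

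*The upper endpoint implies dimension zero.* Put
$$e(y)=\bar\sigma^2(K)-V\bigl(\tfrac12(\delta_0+\delta_y)\bigr).$$
This function is nonnegative and continuous. Suppose that $e(y)=0$ for some $y\neq0$. By Lemma 2.2(iii), the vectors $(K(x),K(x-y))$ and $(K(x'),K(x'-y))$ are parallel or orthogonal for almost every $(x,x')$. Because $K$ has bounded support, $K(x')\neq0=K(x'-y)$ on a set of positive measure. It follows that $K(x)K(x-y)=0$ almost everywhere, so $\rho(y)=0$. As $\rho$ is positive near $0$, we can fix an integer $m\ge0$ such that $e(y)>0$ for $0<|y|_\infty\le2^{1-m}$.

Fix $M\ge1$. Given $j\ge0$, let $i=j+m$, and let $X'$ be a conditionally independent copy of $X$ given $\lfloor2^iX\rfloor$. Put $\pi_j=\Pr\{|X-X'|_\infty>2^{-i-M}\}$. The measure $P^h$ is the expectation of $\frac12(\delta_{X/h}+\delta_{X'/h})$. For $2^{-j-1}<h\le2^{-j}$, Lemma 2.2(ii) therefore gives
$$\bar\sigma^2(K)-\sigma_h^2(K,P)\ge E\,e\Bigl(\frac{X-X'}h\Bigr)\ge\pi_j\,\min\bigl\{e(y):2^{-m-M}\le|y|_\infty\le2^{1-m}\bigr\}.$$
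Thus $\Sigma_k\to\bar\sigma^2(K)$ implies $k^{-1}\sum_{j<k}\pi_j\to0$.

Given $\lfloor2^{i+M}X'\rfloor$, the variable $\lfloor2^{i+M}X\rfloor$ has at most $2^{Md}$ possible values. Outside an event of probability $\pi_j$ it has at most $3^d$. By conditional independence, and by conditioning on that event,
$$H_{i+M}-H_i=H\bigl(\lfloor2^{i+M}X\rfloor\ \big|\ \lfloor2^{i+M}X'\rfloor\bigr)\le\log2+d\log3+\pi_jMd\log2 .$$
The sum of the left side over $j<k$ differs from $MH_k$ by a quantity bounded in $k$. Hence $\limsup_kH_k/k\le(\log2+d\log3)/M$. Since $M$ is arbitrary, $\dim P=0$.

*Dimension zero implies the upper endpoint.* Assume $H_k=o(k)$. For $y\in[0,1)^d$ let $P_y$ be the law of $X+y$. Then $\sigma_h^2(K,P_y)=\sigma_h^2(K,P)$, and the dyadic entropies of $P_y$ satisfy $H_k(P_y)\le H_k+d\log2$.

Fix $M\ge1$ and let $j\ge M$. In each dyadic cube of side $2^{M-j}$, discard all $P_y$-mass outside a heaviest dyadic subcube of side $2^{-M-j}$. Discard also the mass within distance $2^{-j}$ of the boundary of the larger cube. Let $\varepsilon_j(y)$ be the total mass discarded.

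The entropy of a probability vector is at least one minus its largest entry. So the first operation removes mass at most $H_{j+M}(P_y)-H_{j-M}(P_y)$. The second removes at most $2d\,2^{-M}$ on average over $y$. Consequently,
$$\frac1k\sum_{M\le j<k}\int_{[0,1)^d}\varepsilon_j(y)\,dy\le\frac{2M(H_{k+M}+d\log2)}k+2d\,2^{-M}.\tag{6.1}$$

Let $2^{-j-1}<h\le2^{-j}$. After division by $h$, the retained pieces have diameter at most $2^{1-M}$ and mutual distance at least $2$. Let $V_M$ be the infimum of $V$ over probability measures whose support has diameter at most $2^{1-M}$. By Lemma 2.2(i), (iii) and (iv), $V_M\to\bar\sigma^2(K)$ as $M\to\infty$, and
$$\sigma_h^2(K,P)\ge\bigl(1-\varepsilon_j(y)\bigr)V_M-C\varepsilon_j(y)^{1/2}\ge V_M-C\varepsilon_j(y)^{1/2}.$$
Average over $y$ and $j$, and use (6.1) and the concavity of the square root. This gives $\liminf_k\Sigma_k\ge V_M-C2^{-M/2}$. Letting $M\to\infty$ and recalling (1.3), we conclude that $\Sigma_k\to\bar\sigma^2(K)$. $\square$
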